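# On the complexity of probabilistic capacity maximization in a stationary gas network

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
Free exit capacities of a gas network can be determined by maximizing their weighted sum under a joint probabilistic/robust constraint. We ask whether this problem can be solved globally on a passive tree with one entry, $n$ exits and Gaussian loads. With identical pressure bounds it is convex. We show that lowering the upper bound at a single node makes it NP-hard to approximate within $n^{1-\delta}$, for every $\delta>0$ and every fixed probability level. A factor $n$ is reached by booking only one exit. With weights zero and one, a polynomial factor remains NP-hard even if the solution may have any fixed positive reliability and all loads depend on one Gaussian variable. In contrast, suppose that the squared pressure bounds may be missed by a fraction $\varepsilon$ of their range and the probability level by $\varepsilon$. Then, for fixed $\varepsilon$, a randomized polynomial-time algorithm reaches the full optimal value, for every tree and every covariance matrix. Its running time is doubly exponential in a power of $1/\varepsilon$. This is unavoidable unless 3-SAT has randomized subexponential algorithms.

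**KEYWORDS** Stationary gas networks; booked capacities; probabilistic constraints; hardness of approximation; approximation scheme

**MATHEMATICS SUBJECT CLASSIFICATION** 90B15; 90C15; 68Q17

## 1. Introduction

In an entry/exit gas market, the network operator sells transport rights before knowing how they will be used. The demand of established customers can be estimated from historical data, often by Gaussian distributions [1]. Nothing comparable is known about new customers. Building on [2,3], Heitsch [4] therefore calls a capacity extension feasible if, with probability at least $p$, the network can serve the random demand together with every additional nomination within the extension. For trees he reduces this condition to finitely many quadratic inequalities, proves differentiability of the probability function, and maximizes the extension by a projected gradient method. He points out that the model is not convex, so that only local solutions can be expected.

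It is natural to ask how much capacity is lost in this way and whether a better algorithm could recover it. Known convexity results do not answer this. Prékopa's theorem [5] requires joint quasi-concavity of the inequalities in the decision and the random vector. The results in [6,7] concern the set of feasible loads, and eventual convexity [8,9] needs additional structure and a sufficiently high probability level. On the side of complexity, probabilistic linear programs with finitely many scenarios are NP-hard [10], but the same programs are convex for Gaussian right-hand sides. In deterministic gas models, bookings on trees can be validated in polynomial time [11], and maximizing technical capacities is NP-hard when entries are booked as well [12]. The deterministic version of the single-entry model in [4] is convex. We are not aware of a hardness result for the Gaussian model, or of a global guarantee in its non-convex case.

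The present paper shows that the answer depends on which requirement the operator is willing to relax. All statements concern single-entry trees with $n$ exits, Gaussian loads and a fixed level $p\in(0,1)$.

- If only optimality is relaxed, it is NP-hard to come within a factor $n^{1-\delta}$, even for unit weights (Theorem 4.2). The best single exit is always within a factor $n$.
- If the level may also drop to any fixed $p'>0$, a factor $n^\gamma$ remains NP-hard, with an absolute constant $\gamma>0$. Here the weights are zero or one, and one Gaussian variable drives all loads (Theorem 4.5).
- If both the pressure bounds and the level are relaxed by a fixed $\varepsilon$, the optimal value is reached in randomized polynomial time (Theorem 5.3). The doubly exponential dependence on $\varepsilon$ is necessary unless 3-SAT formulas of size $N$ can be decided in randomized time $2^{N^{o(1)}}$ (Theorem 5.4).

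The hard instances have identical pressure bounds except for one upper bound. They use carefully tuned correlations and roughness coefficients, and we make no hardness claim for independent loads.

The combinatorial tools are standard: the hardness of independent sets [13,14], label cover [15,16] and gap amplification by expander walks [17,18]. The dimension reduction in the algorithm is an elementary form of Sudakov's minoration and is related to the approximation of norms by functions of few Gaussian variables in [19]. Approximation by low-degree Hermite polynomials is taken from learning theory [20].

Section 2 recalls the model. Section 3 shows how gas networks realize systems of quadratic inequalities, and Section 4 derives the hardness results. Section 5 contains the algorithm and the lower bound on its running time.

## 2. The capacity problem and its relaxations

Consider a tree with entry $0$, exits $\mathcal V=\{1,\dots,n\}$ and roughness coefficients $\phi_e>0$. Let $\Pi(k)$ be the path from $0$ to $k$. For a load vector $z$, the flow $q_e(z)$ through pipe $e$ is the sum of the loads behind $e$. The drop of the squared pressure from the entry to $k$ is

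$$h_k(z)=\sum_{e\in\Pi(k)}\phi_e\,q_e(z)^2 .$$

Every node has pressure bounds $p_k^{\min}\le p_k^{\max}$. By [4, Section 3], for $z,x\ge0$ all loads $z+y$ with $y\in[0,x]$ are technically feasible if and only if

$$\tilde g_{k,l}(x,z):=(p_k^{\max})^2-(p_l^{\min})^2+\sum_{e\in\Pi(k)\setminus\Pi(l)}\phi_e q_e(z)^2-\sum_{e\in\Pi(l)\setminus\Pi(k)}\phi_e q_e(z+x)^2 \tag{1}$$

is nonnegative for all $k\ne l$ in $\{0,\dots,n\}$.

The random load is $\xi=\mu+L\zeta$, where $\zeta$ is a standard Gaussian vector of $d$ *factors*. We write $\Phi$ for the standard normal distribution function. Put $\Delta:=\max_k(p_k^{\max})^2-\min_l(p_l^{\min})^2$, assume $\Delta>0$, and define for $\varepsilon\ge0$

$$\varphi_\varepsilon(x):=\mathbb P\big(\xi\ge0,\ \ \tilde g_{k,l}(x,\xi)\ge-\varepsilon\Delta\ \ \forall k\neq l\big).$$

Thus $\varphi:=\varphi_0$ is the probability function of [4, Theorem 4.10], and $\varphi_\varepsilon$ results from raising all squared upper bounds by $\varepsilon\Delta$. Given weights $c\ge0$, the capacity problem is

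$$\operatorname{opt}(p):=\max\{c^Tx\mid x\in\mathcal F(p)\},\qquad \mathcal F(p):=\{x\ge0\mid\varphi(x)\ge p\}. \tag{2}$$

The functions $\varphi_\varepsilon$ are upper semicontinuous and nonincreasing in each variable, and $\mathcal F(p)$ is compact.

All data, including the squared pressure bounds, are rational and encoded in binary. Probability levels are fixed rational numbers. Constants in $O(\cdot)$ may depend on fixed parameters.

**Proposition 2.1:** *(a) If all nodes have the same pressure bounds, then $\mathcal F(p)$ is convex.*

*(b) If $\mathcal F(p)\ne\emptyset$, it contains a vector with at most one nonzero component and value at least $\operatorname{opt}(p)/n$.*

**Proof:** In (a) the inequalities reduce to $h_l(\xi+x)\le\Delta$ for all $l$. These are jointly convex in $(x,\zeta)$, so $\varphi$ is log-concave by Prékopa's theorem [5]. For (b), keep only a component of an optimal solution with the largest $c_kx_k$, and use monotonicity. ■

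A vector as in (b) is found to any accuracy by $n$ bisections, given a feasibility test.

For the hardness results we fix arbitrary pressures $0<p^{\min}<p^*<p^{\max}$ with rational squares. A network is called *almost uniform* if every node has the bounds $p^{\min}$ and $p^{\max}$, except for one exit $*$ whose upper bound is $p^*$. We put

$$\Delta_1:=(p^*)^2-(p^{\min})^2,\qquad \Delta_2:=(p^{\max})^2-(p^*)^2,$$

so that $\Delta=\Delta_1+\Delta_2$.

## 3. The realization of inequality systems by gas networks

The exceptional node limits the squared entry pressure to $(p^*)^2+h_*(\xi)$. Every other branch at the entry is therefore compared with the same convex quadratic function of $\zeta$. Such differences can have either curvature, and this is the basis of all our constructions.

**Definition 3.1:** A *test system* consists of a rooted *core tree* with non-root nodes $\mathcal V_0$, positive roughness coefficients and corresponding drop functions $h^0_t$, together with inequalities, called *tests*,

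$$h^0_{t_j}(x)\le Q_j(\zeta):=b_{j0}+\sum_{i=1}^d\big(a_{ji}\zeta_i^2+b_{ji}\zeta_i\big)\qquad(j=1,\dots,J).$$

Here $t_j$ is a core node, possibly the root, and every leaf occurs among the $t_j$. Let $H\ge1$ bound the absolute values of all coefficients of the $Q_j$, and put

$$\psi_\eta(x):=\mathbb P\big(h^0_{t_j}(x)\le Q_j(\zeta)+\eta\ \ \forall j\big).$$

Vectors indexed by $\mathcal V_0$ are extended by zero where necessary.

**Lemma 3.2:** *Given a test system and $\eta\in(0,1)$, one can construct in polynomial time an almost uniform network containing the core tree, Gaussian loads, and $\tau\in(0,1)$ with*

$$n=|\mathcal V_0|+d+(d+1)J,\qquad 1/\tau=O(Hd^7\eta^{-4}),$$

*such that the following statements hold.*

*(a) $\varphi(x)\ge\psi_0(x)-\eta$ for all $x\in[0,2]^{\mathcal V_0}$.*

*(b) $\varphi_\tau(x)\le\psi_\eta(x')+\eta$ for all $x\in\mathbb R^n_+$, where $x'_t:=\min\{x_t,2\}$ for $t\in\mathcal V_0$.*

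*(c) If $\varphi_\tau(x)>0$, then $x_t\le\eta$ for all $t\notin\mathcal V_0$.*

*The loads can be chosen as affine functions of $\zeta$ or, alternatively, with a positive definite covariance matrix.*

**Proof:** Put

$$R:=\lceil 2d/\eta\rceil,\quad M:=(2R+3)(d+1),\quad\Lambda:=2HM,\quad\lambda:=\frac{\min\{\Delta_1,\Delta_2\}}{4\Lambda dM^2},\quad\tau:=\frac{\lambda\eta}{3\Delta}.$$

This gives the bound on $1/\tau$. Define

$$m_i:=(2R+3)(d+1-i),\qquad m_{ji}:=\frac{\Lambda m_i-b_{ji}/2}{\Lambda-a_{ji}} .$$

Since $\Lambda-a_{ji}\ge HM$, we have $|m_{ji}-m_i|=|a_{ji}m_i-b_{ji}/2|/(\Lambda-a_{ji})\le1$. Consider

$$D_*(\zeta):=\lambda\Lambda\sum_i(\zeta_i+m_i)^2,\qquad D_j(\zeta):=\lambda\sum_i(\Lambda-a_{ji})(\zeta_i+m_{ji})^2+r_j .$$

The polynomials $D_*-D_j$ and $\lambda Q_j$ have the same quadratic and linear terms. Hence we can choose the constant $r_j$ such that

$$\Delta_1+D_*-D_j=\lambda(Q_j+\eta/3). \tag{3}$$

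Evaluation at $\zeta=0$ gives $r_j\ge\Delta_1-3\lambda\Lambda dM^2>0$. On the cube $[-R,R]^d$ we have $D_*\le\Delta_2/4$.

Let $\nu>0$ be a small number, fixed below. The network has three parts.

1. The core tree has its roughness coefficients multiplied by $\lambda$, and each core exit has load $\nu$.
2. A *reference path* of $d$ pipes leads from the root to $*$. Its $i$th pipe has roughness $\nu^{-2}\lambda\Lambda$ and flow $\nu(\zeta_i+m_i)$.
3. For each test, a path of $d+1$ pipes leads from $t_j$ to a new leaf $l_j$. For $i\le d$, its $i$th pipe has roughness $\nu^{-2}\lambda(\Lambda-a_{ji})$ and flow $\nu(\zeta_i+m_{ji})$. The last pipe has roughness $\nu^{-2}r_j$ and flow $\nu$.

The load at a node of these paths is its incoming minus its outgoing flow. The drops along the paths are then exactly $D_*$ and $D_j$. On the cube every load is at least $\nu$, because $m_i-m_{i+1}=2R+3$ and $m_d=2R+3$.

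To obtain a positive definite covariance matrix, add $\nu^2\zeta'_t$ to every load, with independent standard Gaussian variables $\zeta_t'$. Let $A$ be the event that all $|\zeta_i|\le R$ and all $|\zeta'_t|\le 2n/\eta$. Chebyshev's inequality gives $\mathbb P(A)\ge1-\eta$.

On $A$, and uniformly for $x\in[0,2]^{\mathcal V_0}$, the drops along the attached paths differ from $D_*$ and $D_j$ by at most $C\nu$. Likewise, $h_t(\xi+x)$ differs from $\lambda h_t^0(x)$ by at most $C\nu$ at core nodes. Here $\nu\le1$, and $C$ is a computable number of polynomial encoding length that does not depend on $\nu$. Since $\Pi(*)$ and $\Pi(l_j)$ are disjoint,

$$\tilde g_{*,l_j}(x,\xi)=\Delta_1+h_*(\xi)-h_{l_j}(\xi+x).$$

By (3), we can therefore choose $\nu$ of polynomial encoding length such that, on $A$,

$$\xi\ge0,\qquad h_*(\xi)\le\Delta_2,\qquad 0\le\lambda^{-1}\tilde g_{*,l_j}(x,\xi)-\big(Q_j(\zeta)-h^0_{t_j}(x)\big)\le\tfrac23\eta. \tag{4}$$

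For (a), assume that $A$ occurs and all tests hold. Then $\tilde g_{*,l_j}\ge0$ for all $j$. Every exit $l$ off the reference path lies on the path to some $l_j$, so

$$h_l(\xi+x)\le h_{l_j}(\xi+x)\le\Delta_1+h_*(\xi)\le\Delta .$$

In particular $\tilde g_{*,l}\ge0$. On the reference path, including the root, we have $h_l(\xi+x)\le\Delta_2$, and $\tilde g_{*,l}\ge\Delta_1$ for $l\neq *$. For $k\ne*$ it follows that $\tilde g_{k,l}\ge\Delta-h_l(\xi+x)\ge0$. This proves (a).

For (b), monotonicity gives $\varphi_\tau(x)\le\varphi_\tau(x')$. On $A$, the inequality $\tilde g_{*,l_j}(x',\xi)\ge-\tau\Delta=-\lambda\eta/3$ implies $h^0_{t_j}(x')\le Q_j(\zeta)+\eta$ by (4).

For (c), the inequalities with $k=0$ give $h_t(x)\le2\Delta$. Every attached path starts with a pipe of roughness at least $\nu^{-2}\lambda$. Hence $x_t\le\nu\sqrt{2\Delta/\lambda}$ for $t\notin\mathcal V_0$, and we choose $\nu$ so that this is at most $\eta$. ■

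Note that $\tau$ depends neither on the size of the core nor on the number of tests. This will be needed in Section 5.3.

## 4. The hardness of maximizing bookable capacities

### 4.1. A prescribed probability level

A *conjunction* on variables $\sigma\in\{-1,1\}^N$ is a set of requirements of the form $\sigma_i=1$ or $\sigma_i=-1$. Given $m$ conjunctions, let $y(\sigma)\in\{0,1\}^m$ indicate those that $\sigma$ satisfies, and put

$$\mathcal B:=\bigcup_\sigma\,[0,y(\sigma)] .$$

This union of possibly exponentially many boxes is, up to a small error, the feasible set of a network of polynomial size.

**Proposition 4.1:** *Fix $p\in(0,1)$. Given $m$ conjunctions on $N$ variables and $\vartheta\in(0,1)$, one can construct in polynomial time an almost uniform instance with a positive definite covariance matrix such that*

$$\mathcal B\subseteq\mathcal F(p)\subseteq\mathcal B+[0,\vartheta]^n .$$

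*The number of exits is $n=O(mN^2)$ and does not depend on $\vartheta$.*

**Proof:** Let $c_p>0$ be a rational lower bound for the standard normal density on $[\Phi^{-1}(p/2),\Phi^{-1}(p)+2]$. Put

$$\beta:=\vartheta^2/2,\qquad\theta_0:=p\,c_p(\beta/40)^{N+1},\qquad K:=N/\theta_0,\qquad\theta:=\theta_0/K=N/K^2 .$$

By bisection we find in polynomial time a rational $r$ with $p-3\theta\le\Phi(r)\le p-2\theta$. Note that $3\theta\le p/2$.

We use factors $\zeta_0,\dots,\zeta_N$ and abbreviate $s:=r+1-\zeta_0$. The core is a star with unit roughness and one leaf $t$ for each conjunction. The root carries the tests

$$0\le s(s-1),\qquad 0\le\zeta_i^2-1+\beta+s\quad(i=1,\dots,N). \tag{5}$$

Leaf $t$ carries the test $x_t^2\le1$ and, for each of its requirements $\sigma_i=\pm1$, the test

$$x_t^2\le1\pm\zeta_i+Ks. \tag{6}$$

Apply Lemma 3.2 with $\eta:=\min\{\theta/2,\ \beta/(2K+4)\}$. There are $O(mN)$ tests, so $n=O(mN^2)$.

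Let $x\in[0,y(\sigma)]$. All tests hold if $s\ge1$ and $|\zeta_i|\le K$ for $i=1,\dots,N$. By Chebyshev's inequality, this event has probability at least $\Phi(r)-\theta$. Consider also the disjoint event

$$-\frac{\beta}{4K}\le s\le0,\qquad 1-\frac{3\beta}8\le\sigma_i\zeta_i\le1-\frac\beta4\quad(i=1,\dots,N).$$

Its probability is at least $c_p\frac{\beta}{4K}(\beta/40)^N\ge5\theta$. On it, (5) holds because $\zeta_i^2\ge1-3\beta/4$. The right-hand side of (6) is nonnegative, and it is at least $1$ if $\sigma$ meets the requirement. So all tests hold here too. We obtain $\psi_0(x)\ge p+\theta$ and hence $\varphi(x)\ge p$.

Conversely, let $x\in\mathcal F(p)$. Then $\psi_\eta(x')\ge p-\eta$, whereas

$$\mathbb P(s\ge1-2\eta)\le\Phi(r)+\eta<p-\eta .$$

Thus some $\zeta$ with $s<1-2\eta$ satisfies all tests for $x'$ up to $\eta$. The first test in (5) forces $s\le2\eta$. The others give $|\zeta_i|\ge1-\beta-3\eta>0$. Put $\sigma_i:=\operatorname{sign}\zeta_i$.

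From $(x'_t)^2\le1+\eta$ we get $x_t=x_t'\le1+\vartheta$ on the core. If $\sigma$ violates conjunction $t$, then (6) yields

$$x_t^2\le\beta+3\eta+2K\eta+\eta\le2\beta=\vartheta^2 .$$

Outside the core, $x_t\le\eta\le\vartheta$ by Lemma 3.2(c). Hence $x\in[0,y(\sigma)]+[0,\vartheta]^n$. ■

**Theorem 4.2:** *For every fixed $p\in(0,1)$ and $\delta>0$, it is NP-hard to approximate $\operatorname{opt}(p)$ within a factor $n^{1-\delta}$. This holds for feasible almost uniform instances with $c=(1,\dots,1)^T$ and a positive definite covariance matrix.*

**Proof:** For every $\delta'>0$ it is NP-hard to approximate the independence number $\alpha$ of a graph with $N$ vertices within $N^{1-\delta'}$ [14]. Assume $\delta<1$ and fix an integer $k>4/\delta$. For every $k$-tuple of vertices, form the conjunction that requires $\sigma_v=1$ at its members and $\sigma_u=-1$ at all their neighbours.

For given $\sigma$, the vertices with value $1$ whose neighbours all have value $-1$ form an independent set $I$. Exactly the tuples in $I^k$ are satisfied, and every independent set occurs in this way. Proposition 4.1 with $\vartheta=1/(2n)$ thus gives an instance with

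$$n=O(N^{k+2}),\qquad\alpha^k\le\operatorname{opt}(p)\le\alpha^k+\tfrac12 .$$

An approximation of $\operatorname{opt}(p)$ within $n^{1-\delta}$ determines $\alpha$ within $O(N^{(1+2/k)(1-\delta)})$. This exponent is smaller than $1-\delta/2$. ■

A vector in $[0,1]^m$ belongs to $\mathcal B$ exactly if the conjunctions in its support contain no contradictory requirements. So feasibility in these instances is easy to decide up to the error $\vartheta$, and the hardness does not come from evaluating Gaussian integrals.

The case $k=1$ also exhibits the local solutions that a gradient method may meet. For an inclusion-maximal independent set $I$, maximize $\sum_tx_t$ over $\mathcal F(p)$ under the additional constraints $x_t\ge1/4$ for $t\in I$. These constraints imply $x_t\le\vartheta$ outside $I$. The maximum therefore lies in $[|I|,|I|+1/2]$, and a maximizer has $x_t\ge1/2$ on $I$. The additional constraints are inactive there. Hence every maximal independent set gives its own local solution of (2).

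### 4.2. A relaxed probability level

The preceding construction uses exponentially small differences in probability. We now show that a polynomial gap survives even a large change of the level.

A *blocking system* consists of a finite set $\mathcal S$ of scenarios, a finite set of items partitioned into $G$ groups, and a relation saying which scenarios block which items. For a set $T$ of items, let $u(T)$ be the fraction of scenarios that block no item of $T$.

We use two known results.

**Label cover** [15,16]. There is an integer $a_0\ge1$ with the following property. For every fixed integer $D\ge2$, a 3-SAT formula can be transformed in polynomial time into a bipartite graph with edge set $F$, a set of $\ell=D^{a_0}$ labels, and a nonempty set of admissible label pairs for each edge. If the formula is satisfiable, some labelling of the vertices is admissible on all edges. Otherwise, no labelling is admissible on more than a fraction $D^{-6}$ of the edges.

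**Expander walks** [17,18,21]. For fixed $D\ge64$ and every sufficiently large vertex set, one can construct in polynomial time a regular graph of degree at most $D^3$ whose nontrivial normalized eigenvalues have modulus at most $1/D$. At most a fraction $(2/D)^k$ of its walks with $k$ steps stay inside a given set of density at most $1/D$.

**Lemma 4.3:** *Put $a:=4a_0$. For every fixed $\kappa\in(0,1)$ there is an integer $D\ge64$ with the following property. Given a 3-SAT formula of size $N$ and $k\ge1$, one can construct, in time polynomial in $N$ and $D^k$, a blocking system with $2\le|\mathcal S|\le\operatorname{poly}(N)$ and $G\le\operatorname{poly}(N)D^{ak}$ groups of size at most $D^{ak}$ such that:*

*(a) If the formula is satisfiable, some $T$ with exactly one item from each group has $u(T)\ge1-\kappa$.*

*(b) Otherwise, every $T$ with $u(T)\ge\kappa$ meets at most $(2/D)^kG$ groups.*

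*The polynomials in $N$ do not depend on $k$.*

**Proof:** Put $C:=2\kappa^{-1}\log(1/\kappa)$ and choose $D\ge\max\{64,1/\kappa,2C+1\}$. Take the label cover instance and an expander on the vertex set $F$, repeating all edges equally often if $F$ is too small.

The groups are the walks with $k$ steps. An item of a group is a choice of one admissible pair for each of the $k+1$ edges visited. In this way an item *uses* certain pairs of a vertex and a label. A group has at most $\ell^{2(k+1)}\le D^{ak}$ items, and $G\le|F|D^{3k}$.

An *atom* consists of an edge of $F$, one of its endpoints and a label. The scenarios are the $r$-tuples of atoms, where $r:=\lfloor\kappa\ell\rfloor\ge\kappa\ell/2$ is a constant. A scenario blocks an item if the item uses the endpoint and label of one of its atoms.

Given $T$, list at each vertex the labels used there by items of $T$. Let $w$ be the mean length of the list at a random endpoint of a random edge. Then

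$$u(T)=(1-w/\ell)^r .$$

In (a), choose the items that agree with an everywhere admissible labelling. Then $w\le1$ and $u(T)\ge1-r/\ell\ge1-\kappa$.

In (b), the inequality $\kappa\le e^{-wr/\ell}$ gives $w\le C$. Call an edge *covered* if the lists of its endpoints contain an admissible pair. At most a fraction $2C/D^2$ of the edges have an endpoint with more than $D^2$ labels. A random choice from the lists is admissible on each other covered edge with probability at least $D^{-4}$, so these edges form a fraction of at most $D^{-2}$. The covered edges thus have density at most $(2C+1)/D^2\le1/D$. Every group that meets $T$ is a walk through covered edges, and (b) follows. ■

Next we represent scenarios by cells in the space of factors. One choice of the cells is used now and the other in Section 5.3.

**Lemma 4.4:** *In the situation of Lemma 4.3, let $\kappa\le1/6$ be rational, and let $(d,b)$ be either $(1,|\mathcal S|)$ or $(\lceil\log_2|\mathcal S|\rceil,2)$. One can construct an almost uniform instance with $d$ factors, $c\in\{0,1\}^n$ and $\varphi(0)\ge1-\kappa$, and a number $\tau>0$, such that:*

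*(a) If the formula is satisfiable, some $x\ge0$ has $\varphi(x)\ge1-6\kappa$ and $c^Tx=G$.*

*(b) Otherwise, every $x\ge0$ with $\varphi_\tau(x)\ge6\kappa$ has $c^Tx\le D^{-k/2}G$.*

*Moreover,*

$$n\le\operatorname{poly}(N)\,D^{2ak}\big(O(d^3b)\,D^{(a+1)k}\big)^d,\qquad 1/\tau=O\big(d^{12}b^2D^{8(a+1)k}\big), \tag{7}$$

*and the construction time is polynomial in this bound on $n$.*

**Proof:** Cut each coordinate axis into $b$ intervals, at rational approximations of the Gaussian quantiles in the first case and at zero in the second. This yields $b^d$ cells, each of probability at most $2/|\mathcal S|$. Distribute all cells among the scenarios, giving one or two to each. The cells of a scenario then have total probability at most $4/|\mathcal S|$.

Put $\omega:=D^{-(a+1)k}$, $\rho:=\kappa/(db)$ and $Z:=[-d/\kappa,d/\kappa]^d$. The event $\zeta\notin Z$ has probability at most $\kappa$. So does the event that $\zeta$ is within distance $\rho$ of a cutting hyperplane. In the intersection of each closed cell with $Z$, choose a rational grid such that every point of the intersection is within Euclidean distance $\rho\omega$ of a grid point. At most $(O(d^3b)/\omega)^d$ points per cell are needed.

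In the core tree, each group is joined to the root by a pipe of roughness $\omega^2$, and each item to its group by a pipe of roughness $1$. The weight is one at items and zero elsewhere. Let $X_g$ be the sum of $x$ over group node $g$ and its items. For each group $g$ and each of its items $t$ we impose the tests

$$\omega^2X_g^2\le\omega^2,\qquad\omega^2X_g^2+x_t^2\le2,\qquad\omega^2X_g^2+x_t^2\le\omega^2+|\zeta-z|^2/\rho^2, \tag{8}$$

where $z$ runs through the grid points of all cells whose scenario blocks $t$. Apply Lemma 3.2 with $\eta:=\kappa\omega^2$. Since $H=O(d^5b^2)$, we obtain (7). From $\psi_0(0)=1$ we obtain $\varphi(0)\ge1-\kappa$.

For (a), let $x$ be the indicator vector of the set $T$ in Lemma 4.3(a). Then $X_g=1$, and only the third test can fail, namely if $t\in T$ and $|\zeta-z|<\rho$. In that case $\zeta$ lies in a cell whose scenario blocks an item of $T$, or within distance $\rho$ of a cutting hyperplane. Hence $\psi_0(x)\ge1-4\kappa-\kappa$ and $\varphi(x)\ge1-6\kappa$.

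For (b), Lemma 3.2 gives $\psi_\eta(x')\ge5\kappa$. The first test, relaxed by $\eta$, shows that $x'=x$ on the core and $X_g\le\sqrt2$. Let $T$ be the set of items with $x_t>2\omega$. Suppose that $\zeta\in Z$ lies in a cell whose scenario blocks some $t\in T$. At a nearest grid point of this cell, the relaxed third test requires $x_t^2\le3\omega^2$, so it fails. Therefore

$$5\kappa\le\psi_\eta(x')\le\kappa+4u(T),$$

and $u(T)\ge\kappa$. Lemma 4.3(b) and $D\ge64$ now give

$$c^Tx\le\sqrt2\,(2/D)^kG+2\omega D^{ak}G\le4(2/D)^kG\le D^{-k/2}G .\qquad ■$$

**Theorem 4.5:** *There is an absolute constant $\gamma>0$ such that, for all fixed $0<p'\le p<1$, it is NP-hard to distinguish between*

$$\operatorname{opt}(p)\ge G\qquad\text{and}\qquad\operatorname{opt}(p')\le n^{-\gamma}G$$

*for a given instance and a given number $G>0$. This holds for almost uniform trees of depth four with $\mathcal F(p)\ne\emptyset$, $c\in\{0,1\}^n$, and loads that are nondecreasing affine functions of one Gaussian variable.*

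**Proof:** Choose $6\kappa\le\min\{p',1-p\}$ and apply Lemma 4.4 with $d=1$. By (7), $n\le\operatorname{poly}(N)D^{(3a+1)k}$. Choose $k=O(\log N)$ such that $D^k$ exceeds this polynomial. Then the reduction runs in polynomial time and $n\le D^{(3a+2)k}$. Hence $D^{-k/2}\le n^{-\gamma}$ with $\gamma:=1/(6a+4)$. The depth and the form of the loads can be read off from the proof of Lemma 3.2. ■

With one factor, $\varphi(x)$ is an explicit signed sum of values of $\Phi$ at roots of polynomials of degree at most two. Nevertheless, unless P = NP, no polynomial-time algorithm always finds a solution of reliability $0.01$ whose value exceeds $n^{-\gamma}$ times the optimum at reliability $0.99$.

## 5. Algorithmic approach with a pressure tolerance

We return to arbitrary trees, pressure bounds and covariance matrices, and assume $\mathcal F(p)\ne\emptyset$. For a fixed load, the functions (1) are concave in $x$. The problem would therefore be convex if we knew the event on which an optimal solution is technically feasible. We show that, up to the tolerance, this event can be guessed from a list whose length does not depend on the network.

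### 5.1. Reduction of the random dimension

We write $|\cdot|$ for the Euclidean norm, and define a network norm and a violation function by

$$\|z\|:=\max_l\sqrt{h_l(z)/\Delta},\qquad v(x,z):=\max\Big\{0,\ \max_{k\ne l}\big(-\tilde g_{k,l}(x,z)/\Delta\big)\Big\}.$$

The function $v$ is convex in $x$. If $x,z\ge0$ and $v(x,z)=0$, the inequalities with $k=0$ give $\|z+x\|\le1$. Consequently,

$$\|x\|\le1\ \text{ on }\mathcal F(p),\qquad\mathbb P(\|\xi\|\le1)\ge p. \tag{9}$$

After division by $\Delta$, each of the two sums in (1) is the square of a seminorm dominated by $\|\cdot\|$, and the constant term has modulus at most one. For arguments of norm at most $2$ we thus have

$$0\le v\le17,\qquad|v(x,z)-v(\bar x,\bar z)|\le8\|x-\bar x\|+12\|z-\bar z\|. \tag{10}$$

Feasibility of the problem alone limits the number of random directions with a noticeable effect on the pressures.

**Lemma 5.1:** *We have $\|Lu\|\le|u|/p$ for all $u\in\mathbb R^d$. For $\delta\in(0,1)$, one can compute a subspace $E\subseteq\mathbb R^d$ of dimension at most $\exp(O(\delta^{-2}))$ such that $\|Lu\|\le\delta|u|$ for all $u\perp E$.*

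**Proof:** Write $h_l(Lu)/\Delta=|B_lu|^2$ and put $W:=\{B_l^Ty\mid l\in\mathcal V,\ |y|\le1\}$. Then $\|Lu\|=\max_{w\in W}\langle w,u\rangle$. On the event $\|\xi\|\le1$, each variable $\langle w,\zeta\rangle$ with $w\in W$ stays in a fixed interval of length $2$. Its standard deviation is $|w|$, so (9) implies $p|w|\le2/\sqrt{2\pi}\le1$. This proves the first claim.

Start with $E=\{0\}$. Repeatedly add a vector $w\in W$ at distance at least $\delta/2$ from $E$, until all of $W$ is within distance $\delta$ of $E$. Each step needs only an approximation of the largest singular values of the $B_l$ on $E^\perp$. At termination, $\|Lu\|\le\delta|u|$ on $E^\perp$.

Suppose that $w_1,\dots,w_r$ have been added. Given its predecessors, $\langle w_i,\zeta\rangle$ is Gaussian with standard deviation at least $\delta/2$. It lies in its interval with conditional probability at most $1-2\Phi(-2/\delta)$. Hence

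$$p\le\big(1-2\Phi(-2/\delta)\big)^r,\qquad r\le\frac{\log(1/p)}{2\Phi(-2/\delta)}\le\exp(O(\delta^{-2})).\qquad ■$$

Given $\varepsilon\in(0,1)$, put

$$\beta:=\varepsilon^2/10,\qquad\delta:=\beta^2/72,\qquad m:=\lceil(p\delta)^{-2}\rceil .$$

Take $E$ from Lemma 5.1 and choose orthonormal coordinates of which the first $r$ span $E$. The polynomials of degree at most $m$ in these $r$ coordinates form a space of dimension $K\le(r+1)^m\le\exp(O(\varepsilon^{-16}))$.

Let $\mathcal P$ consist of those polynomials whose coefficients in the orthonormal Hermite basis are multiples of $\delta/K$ in $[-17,17]$. It is a $\delta$-net of the ball of radius $17$ of this space in the Gaussian $L^2$ norm, and

$$|\mathcal P|\le\exp\exp(O(\varepsilon^{-16})).$$

With $\chi(t):=\min\{1,\max\{0,2-t\}\}$, each $P\in\mathcal P$ defines a smoothed indicator

$$w_P(\zeta):=\mathbf 1_{\{\xi\ge0\}}\ \chi(\|\xi\|)\ \chi(4P(\zeta)/\beta).$$

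**Lemma 5.2:** *For every $x\in\mathcal F(p)$ there is $P\in\mathcal P$ with*

$$\mathbb E\,w_P\ge p-\beta,\qquad\mathbb E\,[w_P\,v(x,\xi)]\le\beta .$$

**Proof:** Consider $\zeta\mapsto v(x,\mu+L\zeta)$ on the set where $\|\xi\|\le2$. By (10), McShane's extension formula and truncation, it extends to a function $f:\mathbb R^d\to[0,17]$ with $|f(\zeta)-f(\bar\zeta)|\le12\|L(\zeta-\bar\zeta)\|$. Lemma 5.1 gives, almost everywhere,

$$|\nabla f|\le12/p,\qquad\sum_{i>r}(\partial_if)^2\le(12\delta)^2 .$$

The Hermite coefficients of $f$ satisfy $\mathbb E(\partial_if)^2=\sum_\alpha\alpha_i\hat f_\alpha^2$. Hence the squared coefficients that involve a coordinate $i>r$ sum to at most $(12\delta)^2$. Those of degree above $m$ sum to at most $(12/p)^2/m\le(12\delta)^2$. Discarding both kinds and passing to the net, we find $P\in\mathcal P$ with

$$\big(\mathbb E(f-P)^2\big)^{1/2}\le12\sqrt2\,\delta+\delta\le18\delta=\beta^2/4 .$$

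With probability at least $p$ we have $\xi\ge0$ and $v(x,\xi)=0$. On this event $\|\xi\|\le1$ and $f=0$, so $w_P=1$ unless $|f-P|>\beta/4$. Chebyshev's inequality gives $\mathbb E\,w_P\ge p-\beta^2\ge p-\beta$.

Where $w_P>0$, we have $v(x,\xi)=f$ and $P\le\beta/2$. Therefore $\mathbb E[w_Pv(x,\xi)]\le\beta/2+\mathbb E|f-P|\le\beta$. ■

### 5.2. The approximation scheme

Put $X:=\{x\ge0\mid\|x\|\le2\}$.

**Algorithm 5.1 (Capacity maximization with tolerance $\varepsilon$):**

1. Compute $E$ and the list $\mathcal P$.
2. Draw $C\beta^{-2}(n\log(1/\beta)+\log|\mathcal P|)$ independent samples of $\zeta$, with a sufficiently large constant $C$. Denote sample means by $\widehat{\mathbb E}$.
3. For each $P\in\mathcal P$ with $\widehat{\mathbb E}\,w_P\ge p-2\beta$, apply polynomially many steps of the ellipsoid method to maximize $c^Tx$ over the convex set
$$X_P:=\{x\in X\mid\widehat{\mathbb E}\,[w_P\,v(x,\xi)]\le3\beta\}.$$
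4. Return the best feasible point met in step 3.

**Theorem 5.3:** *Fix $p\in(0,1)$. Consider any instance of (2) with $\mathcal F(p)\ne\emptyset$, and let $\varepsilon\in(0,1)$. With probability at least $2/3$, Algorithm 5.1 returns $x\ge0$ with*

$$c^Tx\ge\operatorname{opt}(p),\qquad\varphi_\varepsilon(x)\ge p-\varepsilon .$$

*Its running time is $\exp\exp(O(\varepsilon^{-16}))$ times a polynomial in the input length.*

**Proof:** The set $X$ has a $\beta/32$-net with at most $(1+128/\beta)^n$ points in the network norm. Apply Hoeffding's inequality with accuracy $\beta/2$ to $w_P$ and $w_Pv(x,\xi)$, for all $P\in\mathcal P$ and all net points. Together with (10), this shows that with probability at least $2/3$

$$|(\widehat{\mathbb E}-\mathbb E)\,w_P|\le\beta,\qquad|(\widehat{\mathbb E}-\mathbb E)[w_Pv(x,\xi)]|\le\beta\qquad\forall P\in\mathcal P,\ x\in X. \tag{11}$$

Assume (11). Since $0\le w_P\le\mathbf 1_{\{\xi\ge0\}}$, every feasible point $x$ of a program in step 3 satisfies

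$$\varphi_\varepsilon(x)\ge\mathbb E\big[w_P\,(1-v(x,\xi)/\varepsilon)\big]\ge p-3\beta-4\beta/\varepsilon\ge p-\varepsilon .$$

Let $x^*$ be optimal for (2), and let $P$ belong to $x^*$ as in Lemma 5.2. By (11), this $P$ is treated in step 3 and $\widehat{\mathbb E}[w_Pv(x^*,\xi)]\le2\beta$. By (9) and (10),

$$x^*+\{y\ge0\mid\|y\|\le\beta/8\}\subseteq X_P .$$

The objective is at least $\operatorname{opt}(p)$ on this subset. The subset contains a cube, and $X$ lies in a ball, whose sizes have polynomial encoding length.

The ellipsoid method [22] cuts by a violated constraint at an infeasible centre and by the objective at a feasible centre. After polynomially many steps the ellipsoid has smaller volume than the cube, so some point of the cube has been cut off. Only an objective cut can do this. Thus a feasible centre with value at least $\operatorname{opt}(p)$ has been met.

The time bound follows from the size of $\mathcal P$. Finite precision suffices within this bound. Apart from $\mathbf 1_{\{\xi\ge0\}}$, the averaged quantities are locally Lipschitz in the samples and in the coordinates on $E$. That indicator is determined by $b$ binary places of $\zeta$, except with probability $O(n\sqrt d\,2^{-b})$. Rounding errors can therefore be included in (11). ■

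### 5.3. The dependence on the tolerance

A logarithmic number of factors is enough to distinguish polynomially many scenarios. The construction of Section 4.2 then remains valid under a pressure tolerance that is only polylogarithmically small.

**Theorem 5.4:** *Fix $p\in(0,1)$. Suppose that a randomized algorithm has the guarantee of Theorem 5.3 on almost uniform networks and runs in time $\exp\exp(O(\varepsilon^{-1/13}))$ times a polynomial in the input length. Then 3-SAT formulas of size $N$ can be decided with bounded error in time $2^{N^{o(1)}}$.*

**Proof:** Choose $6\kappa\le\min\{p/2,1-p\}$, and apply Lemma 4.4 with $k=1$, $b=2$ and $d=O(\log N)$. By (7), the instance has encoding length $2^{O(\log N\log\log N)}$, and $1/\tau=O(\log^{12}N)$. It is feasible because $\varphi(0)\ge1-\kappa\ge p$.

Run the algorithm with $\varepsilon:=\min\{\tau,p/2\}$ and suppose that it succeeds. If the formula is satisfiable, the output has value at least $G$. Otherwise it has value at most $G/8$, because $\varphi_\tau(x)\ge\varphi_\varepsilon(x)\ge6\kappa$. The output thus decides satisfiability. The total time is

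$$\exp\exp\big(O((\log N)^{12/13})\big)\cdot2^{O(\log N\log\log N)}=2^{N^{o(1)}}.\qquad ■$$

## Conclusion

For Gaussian loads on a tree, one lowered pressure bound turns the convex capacity problem into one for which the guarantee of booking a single exit is essentially the best possible, unless P = NP. A lower probability level alone still leaves a polynomial gap. An additional fixed tolerance in the pressures permits global optimization in randomized polynomial time, because a feasible instance has only boundedly many influential random directions. The resulting algorithm is of theoretical nature. The best exponent in Theorem 4.5 and the complexity for independent loads without a pressure tolerance are not determined here.
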